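# A Square-Root Separation between the Trace Quotient and the Quotient Trace in Rounds of Preconditioned Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

***Abstract*— The trace quotient of two $m\times m$ matrices $A\succeq0$, $B\succ0$ on $k$-dimensional subspaces is often replaced by the quotient trace, which is believed to be easier to maximize. We prove a precise form of this belief. We consider randomized algorithms in exact arithmetic that multiply batches of vectors by $A$, by $B$, and by a factored preconditioner that reduces the condition number of $B$ to $\kappa$. Up to logarithms, $\sqrt{\kappa/\varepsilon}$ rounds suffice to maximize the quotient trace to relative accuracy $\varepsilon\le1/2$. Put $K=\sqrt{k\kappa/\varepsilon}$. If $K$ and $m/K^3$ exceed an absolute constant, the trace quotient needs $\Omega(K)$ rounds in the worst case, unless $\Omega(m/K)$ products are used. This holds even with the exact Cholesky factor of $B$. Conversely, we give an algorithm that uses $K$ rounds and $k\sqrt{\kappa/\varepsilon}$ products, up to powers of $\log(m/\varepsilon)$. It needs no eigenvalue gap, and its cost has no further dependence on the condition number of $B$.**

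## I. INTRODUCTION

Let $A\succeq0$ and $B\succ0$ be symmetric $m\times m$ matrices, and let $1\le k<m$. Discriminant analysis and graph embedding choose a matrix $X\in\mathbb R^{m\times k}$ with orthonormal columns by maximizing either the *trace quotient* $f$ or the *quotient trace* $g$,

$$f(X)=\frac{\operatorname{tr}(X^\top AX)}{\operatorname{tr}(X^\top BX)},\qquad g(X)=\operatorname{tr}\big(X^\top AX(X^\top BX)^{-1}\big).\tag{1}$$

Shen, Diepold and Hüper [1] showed that every local maximum of $f$ is global, and they looked for ways to maximize $f$ without repeatedly solving a large eigenvalue problem. They refer to maximizing $g$ as the "alleged simpler problem". We ask whether it really is simpler, and by how much.

Known methods for $f$ include bisection [2], the iterative trace ratio (ITR) scheme [3], its Lanczos realizations [4], [5], and a Davidson-type method [6]. Their analyses give fast local convergence, and a global rate that depends on the spread of the spectrum of $B$ [4]. For $g$, a Cholesky factorization of $B$ gives an ordinary eigenvalue problem. Block Krylov iteration solves it to relative accuracy $\varepsilon$ in about $\varepsilon^{-1/2}\log m$ block steps, whatever $k$ and $B$ are [7]. Inexact solves and preconditioners are treated in [8]–[10]. This change of variables does not work for $f$, because it destroys the constraint $X^\top X=I_k$.

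We compare the two problems when $B$ comes with a factored preconditioner of quality $\kappa$, where $\kappa=1$ for an exact factorization. We count matrix–vector products, and also *rounds*, that is, batches of products that can be done simultaneously. Rounds correspond to the steps of a block method, or to passes over the data. With logarithmic factors omitted, the bounds are as follows.

| | products, upper bound | rounds, upper bound | rounds, lower bound |
|---|---|---|---|
| quotient trace | $k\sqrt{\kappa/\varepsilon}$ | $\sqrt{\kappa/\varepsilon}$ | |
| trace quotient | $k\sqrt{\kappa/\varepsilon}$ | $\sqrt{k\kappa/\varepsilon}$ | $\sqrt{k\kappa/\varepsilon}$ |

The second row is our contribution. With $K=\sqrt{k\kappa/\varepsilon}$, its lower bound assumes that $K$ and $m/K^3$ are large enough. It applies to every randomized algorithm that uses at most a small multiple of $m/K$ products. Within this budget, larger blocks cannot give a preconditioned trace quotient method an iteration count independent of $k$. We know of no earlier separation between the two problems.

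The obstruction is visible for $A=aa^\top$. Suppose that the smallest eigenvalue $b$ of $B$ has high multiplicity. A good subspace consists of one informative unit vector $x$ and $k-1$ eigenvectors for $b$. Its value is $(a^\top x)^2/x^\top(B+(k-1)bI)x$. Maximizing this means solving a *shifted* linear system, for which $B$ is only a preconditioner of quality $k$. Our algorithm shows that shifted systems are the only obstruction: preconditioners for $O(\log k)$ shifts of $B$ remove the factor $\sqrt k$.

Several ingredients come from elsewhere. Lower bounds on products and rounds for ordinary eigenvalue problems are proved in [11]. Confining an adaptive algorithm to a block Krylov space by a random rotation is the idea of [12]; see also [13]. Our tridiagonal chain is a version of the classical hard quadratic [14]. The algorithm uses the block filters of [7], preconditioning by congruence as in [15], and parameter-dependent Schur complements as in [16].

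Section II fixes the model and collects polynomial estimates. Section III proves the lower bound, and Section IV gives the algorithm. Section V draws consequences and states the limits of the results.

## II. MATHEMATICAL PRELIMINARIES

Let $Gr(k,m)$ be the set of orthogonal projectors of rank $k$ on $\mathbb R^m$. We write

$$f(P)=\frac{\operatorname{tr}(PA)}{\operatorname{tr}(PB)},\qquad \rho^*=\max_{P\in Gr(k,m)}f(P).$$

Throughout, $A\ne0$ and $0<\varepsilon\le1/2$. For a symmetric matrix $H$ we put $H[x]=x^\top Hx$ and denote its eigenvalues by $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$. A matrix inequality *on a subspace* refers to the restricted quadratic forms.

A *$\kappa$-factor* of $B$ is a square matrix $R$ with

$$\kappa^{-1}I\preceq R^\top BR\preceq I.\tag{2}$$

If $B=LL^\top$, then $L^{-\top}$ is a $1$-factor. An algorithm knows $m,k,\varepsilon,\kappa$. A *query* returns the product of one of $A,B,R,R^\top$ with a vector. A *round* is a batch of queries chosen before any of their answers is seen. Algorithms may be randomized and may do arbitrary exact real computations between rounds. The notation $\widetilde O$ hides a fixed power of $\log(m/\varepsilon)$.

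Let $T_q$ be the Chebyshev polynomial of degree $q$. We use the standard bound for Chebyshev iteration. If $0<u\le v\le\chi u$ and $0<\zeta\le1/2$, there is a polynomial $h$ of degree $O(\sqrt\chi\log(1/\zeta))$ with

$$1-\zeta\le xh(x)\le1\qquad\text{for }x\in[u,v].\tag{3}$$

*Lemma 1:* Let $G$ be a $\chi$-factor of $Y\succ0$, and let $0<\zeta\le1/2$. There is a polynomial $p$ of degree $O(\sqrt\chi\log(1/\zeta))$, depending only on $\chi$ and $\zeta$, such that $Gp(G^\top YG)$ is a $(1-\zeta)^{-1}$-factor of $Y$.

*Proof:* For $\chi=1$ take $p=1$. Otherwise let $h_\tau$ satisfy (3) on $[\chi^{-1}+\tau^2,1+\tau^2]$ with $\zeta/2$ in place of $\zeta$. These polynomials can be taken of a common degree and continuous in $\tau$. Put $p(x)=\frac2\pi\int_0^\infty h_\tau(x+\tau^2)\,d\tau$. Since $\frac2\pi\int_0^\infty(x+\tau^2)^{-1}d\tau=x^{-1/2}$, we get $1-\zeta\le xp(x)^2\le1$ on $[\chi^{-1},1]$. ■

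Our algorithms draw $\widetilde O(1)$ standard Gaussian blocks $\Omega\in\mathbb R^{m\times r}$ with $r\le k$. Each is used with a symmetric matrix fixed before the draw. Write $\Omega$ in an eigenbasis of that matrix, ordered by decreasing eigenvalue, and let $\Omega_j$ be its leading $j\times j$ block. The distance from a row of $\Omega_j$ to the span of its other rows is the modulus of a standard normal variable. Hence, for a suitable $\Gamma=(m/\varepsilon)^{O(1)}>1$, with probability at least $1-1/m$ every drawn block satisfies

$$\|\Omega\|\,\|\Omega_j^{-1}\|\le\Gamma\qquad(1\le j\le r).\tag{4}$$

We analyze our algorithms on this event.

*Lemma 2:* Let $H\succeq-I$ and $0<\alpha\le1$. For a suitable $q=O(\alpha^{-1/2}\log(\Gamma/\alpha))$, the range $V$ of $T_q(I+2H)\Omega$ has the following properties.

(a) If $\lambda_r(H)\ge\alpha$, then $\dim V=r$ and $H\succeq0$ on $V$.

(b) If $\lambda_r(H)\le0$, then $H\preceq\alpha I$ on $V^\perp$.

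*Proof:* Put $p(\mu)=T_q(1+2\mu)$. Then $|p|\le1$ on $[-1,0]$, and $p(\mu)\ge2\mu$ for $\mu\ge0$. Choose $q$ so that $p(\mu)\ge\Gamma^2/\alpha$ for $\mu\ge\alpha/2$.

(a) For $y=p(H)\Omega c$ with $c\ne0$, (4) gives

$$H[y]\ge\alpha p(\alpha)^2|\Omega_rc|^2-\|\Omega\|^2|c|^2>0.$$

(b) Let $y\perp V$, and let $y'$ be its component along the first $r$ eigenvectors. From $\Omega^\top p(H)y=0$ and (4) we get $|p(H)y'|\le\Gamma|y|$. Therefore

$$H[y]\le\Big(\frac\alpha2+\Gamma^2\sup_{\mu\ge\alpha/2}\frac{\mu}{p(\mu)^2}\Big)|y|^2\le\alpha|y|^2.\qquad■$$

The benchmark for the quotient trace is essentially known [7], [9]. We derive it in our model.

*Proposition 1:* With probability at least $1-1/m$, one can find $X$ with $g(X)\ge(1-\varepsilon)\max g$ using $\widetilde O(k\sqrt{\kappa/\varepsilon})$ queries in $\widetilde O(\sqrt{\kappa/\varepsilon})$ rounds.

*Proof:* By Lemma 1, replace $R$ by a $(1-\varepsilon/2)^{-1}$-factor. Let $\mu_j=\lambda_j(R^\top AR)$. The maximum of $g$ is the sum of the $k$ largest eigenvalues of the pencil $(A,B)$, so it is at most $\sum_{j\le k}\mu_j/(1-\varepsilon/2)$.

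For $\mu_j>0$, apply Lemma 2(a) to $H=(1+\varepsilon/2)R^\top AR/\mu_j-I$ and the first $j$ columns of $\Omega\in\mathbb R^{m\times k}$. It shows that the $j$-th Ritz value of $R^\top AR$ on the block Krylov space of degree $\widetilde O(\varepsilon^{-1/2})$ is at least $\mu_j/(1+\varepsilon/2)$. Let $Z$ hold the $k$ leading Ritz vectors, and let $X$ span the range of $RZ$. Then $g(X)\ge\operatorname{tr}(Z^\top R^\top ARZ)\ge(1-\varepsilon)\max g$. ■

## III. A LOWER BOUND FOR THE TRACE QUOTIENT

We construct a matrix whose Cholesky factor and inverse Cholesky factor are both affine in one hidden matrix $F$. Solves then reveal no more than products with $F$ do.

Fix an integer $s\ge1$, and assume $m\ge\max(4sk,s^3)$. Put $\ell=\lfloor m/(4s)\rfloor$, so that $\ell\ge k$ and $\ell\ge m/(8s)$. Let $J$ be the adjacency matrix of the path on $2s$ vertices. Let $\varphi_1,\dots,\varphi_{2s}$ be orthonormal eigenvectors of $J$, where $\varphi_1$ belongs to the largest eigenvalue. That eigenvalue equals $\|J\|$ and lies in $[1,2]$.

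Let $U$ be a Haar distributed orthogonal matrix on $\mathbb R^{2s}\otimes\mathbb R^\ell$, and define

$$D=sJ\otimes I_\ell,\qquad F=UDU^\top,\qquad w=U(e_1\otimes e_1),$$

$$L=\begin{bmatrix}I&0&0\\F&I&0\\0&0&I\end{bmatrix},\qquad a=\begin{bmatrix}0\\w\\0\end{bmatrix},\qquad B_0=LL^\top.$$

The third block, which may be empty, brings the dimension to $m$. For $x=(x_1,x_2,x_3)$,

$$B_0[x]=|x_1+Fx_2|^2+|x_2|^2+|x_3|^2.\tag{5}$$

Replacing $F$ by $-F$ turns $L$ into $L^{-1}$. Thus $\|L^{\pm1}\|\le3s$ and $B_0\succeq I/(9s^2)$. Set

$$B=B_0+\frac{\kappa-1}{9s^2}I,\qquad R=\kappa^{-1/2}L^{-\top}.\tag{6}$$

Then $B_0\preceq B\preceq\kappa B_0$, so $R$ is a $\kappa$-factor of $B$. Also

$$B\succeq\frac{\kappa}{9s^2}I.\tag{7}$$

For $\kappa=1$, the matrix $L$ is the Cholesky factor of $B$.

*Lemma 3:* There are $P^\sharp\in Gr(k,m)$ and $\theta\in(0,s]$ with

$$|P^\sharp a|^2=\frac1\theta,\qquad\operatorname{tr}(P^\sharp B)\le\frac{2s}\theta+\frac{k\kappa}{s^2}.$$

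*Proof:* Let $y\in\mathbb R^{2s}$ have entries $y_{2j+1}=(-1)^j(1-j/s)$ for $0\le j<s$, and zeros in the even positions. Then $\theta=|y|^2\le s$ and $|sJy|^2=s$. The vector $z_1=(0,U(y\otimes e_1),0)$ has $a^\top z_1=1$ and $B_0[z_1]\le2s$.

For $2\le j\le k$, put $v_j=U(\varphi_1\otimes e_j)$ and $z_j=(-Fv_j,v_j,0)$. These vectors are orthogonal to each other, to $z_1$ and to $a$. They satisfy $B_0[z_j]=1$ and $|z_j|^2\ge s^2$. Take for $P^\sharp$ the projector onto the span of $z_1,\dots,z_k$. ■

The next lemma is a version, for rounds, of the reduction in [12].

*Lemma 4:* Suppose that an algorithm is given $w$, makes fewer than $N'$ products with $F$ in at most $t$ rounds, and outputs a vector $v$. On an enlarged probability space there are independent standard Gaussian vectors $g_1,\dots,g_{N'}$ such that

$$U^\top v\in\operatorname{span}\{D^j(e_1\otimes e_1):0\le j\le t\}+\mathcal G,\tag{8}$$

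where $\mathcal G$ is the smallest $D$-invariant subspace containing all the $g_i$.

*Proof:* Fix the random seed of the algorithm, and expose $U$ gradually. At each moment, $U$ is known on a subspace $\mathcal K$. Conditionally on the past, it is a uniformly random isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$. By invariance of Haar measure, this remains true after we expose $Uy$ or $U^\top y$ for a vector $y$ determined by the past and enlarge $\mathcal K$ accordingly.

Start with $\mathcal K=\operatorname{span}\{e_1\otimes e_1\}$. In a round with query vectors $v_1,v_2,\dots$, first expose all the $U^\top v_i$ in turn. Then expose all the answers $U(DU^\top v_i)$. Treat the output as one more query, which is not answered.

Consider the exposure of some $U^\top v_i$. If $v_i\in U\mathcal K$, draw a fresh Gaussian vector $g$. Otherwise the component of $U^\top v_i$ in $\mathcal K^\perp$ has a uniformly random direction. Give that direction an independent $\chi$-distributed length with $\dim\mathcal K^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal K$. Call the result $g$. In both cases $g$ is standard Gaussian and independent of the past, and $U^\top v_i\in\mathcal K+\mathbb Rg$. Complete the list of these vectors to length $N'$ with independent ones.

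The first half of a round adds to $\mathcal K$ only vectors of $\mathcal K+\mathcal G$. The second half adds only images under $D$ of vectors then in $\mathcal K$. Induction on the rounds gives (8). ■

*Lemma 5:* Suppose that an algorithm is given $a$, makes at most $N$ queries to $B,R,R^\top$ in at most $d$ rounds, and outputs $P\in Gr(k,m)$. With probability at least $3/4$,

$$|Pa|^2\le\omega\,(\operatorname{tr}(PB)+1),\qquad\omega=2400\Big(\frac{d+1}{s^2}+\frac Nm\Big).\tag{9}$$

*Proof:* Let $Q=\frac12s^2J^2+2I$, and write $Q\varphi_i=\sigma_i\varphi_i$. For $q\in\mathbb R^{2s}$ and $1\le r\le s$, with $q_{2s+1}=0$, we have

$$\sum_{j=1}^r(-1)^{j-1}(Jq)_{2j}=q_1+(-1)^{r-1}q_{2r+1}.$$

Consequently

$$q_{2r+1}=0\quad\Longrightarrow\quad q_1^2\le r|Jq|^2\le\frac{2r}{s^2}Q[q].\tag{10}$$

The case $r=s$ applies to every $q$, and gives

$$\sum_i\frac{(e_1^\top\varphi_i)^2}{\sigma_i}=Q^{-1}[e_1]\le\frac2s.\tag{11}$$

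Put $x=Pa$, and expand $U^\top x_2=\sum_i\varphi_i\otimes y_i$. Then $a^\top x=\sum_i(e_1^\top\varphi_i)(e_1^\top y_i)$. Since $|x_1+Fx_2|^2+|x_1|^2\ge\frac12|Fx_2|^2$, (5) gives

$$\mathcal E:=\sum_i\sigma_i|y_i|^2=\tfrac12|Fx_2|^2+2|x_2|^2\le B_0[x]+|x|^2.\tag{12}$$

Let $N'=2N+s+5$ and $\xi=3N'/\ell$. We claim that, with probability at least $3/4$,

$$(a^\top x)^2\le\Big(\frac{8(d+1)}{s^2}+\frac{16\xi}s\Big)\mathcal E.\tag{13}$$

If $\xi>1/2$, this follows from (11) and the Cauchy–Schwarz inequality. Assume $\xi\le1/2$.

Each query can be answered by at most two successive products with $F$. So Lemma 4 applies to $x_2$ with $t=2d$. Let $W_i\subset\mathbb R^\ell$ be spanned by the $\varphi_i$-components of $g_1,\dots,g_{N'}$. It is a uniformly random subspace of dimension $N'$, and $\mathcal G\subset\bigoplus_i\varphi_i\otimes W_i$. By (8), there is a vector $q$, supported on its first $2d+1$ coordinates, such that

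$$y_i\in\hat q_ie_1+W_i,\qquad\hat q_i=\varphi_i^\top q.$$

Let $\xi_i$ be the squared length of the projection of $e_1$ onto $W_i$. The tail bound for random projections [17, Lemma 2.2] states that

$$\Pr(\xi_i\ge uN'/\ell)\le e^{N'(1-u+\ln u)/2}\qquad(u>1).$$

Take $u=3$. Since $2s\,e^{-0.45(s+5)}\le1/4$, all $\xi_i$ are at most $\xi$ with probability at least $3/4$.

On this event, projecting $y_i$ onto $W_i^\perp$ gives $|y_i|^2\ge(1-\xi_i)\hat q_i^2\ge\hat q_i^2/2$. Thus $Q[q]\le2\mathcal E$. Splitting $e_1$ along $W_i$ and $W_i^\perp$ gives

$$|e_1^\top y_i-\hat q_i|\le\xi|\hat q_i|+\sqrt\xi\,|y_i|\le2\sqrt\xi\,|y_i|.$$

Now use (10) with $r=\min(d+1,s)$, together with (11):

$$|a^\top x|\le|q_1|+2\sqrt\xi\sum_i|e_1^\top\varphi_i|\,|y_i|\le\Big(\frac{2\sqrt{d+1}}s+2\sqrt{\frac{2\xi}s}\Big)\sqrt{\mathcal E}.$$

This proves (13).

Finally, $16\xi/s\le384N'/m\le768N/m+2304/s^2$, so the factor in (13) is at most $\omega$. We have $a^\top x=|x|^2=|Pa|^2$ and $B_0[x]\le|x|^2\operatorname{tr}(PB)$. Hence (12) and (13) imply (9). ■

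*Theorem 1:* There are absolute constants $c,C>0$ with the following properties. Consider any randomized algorithm that makes at most $N$ queries in at most $d$ rounds and outputs $P\in Gr(k,m)$.

(a) Let $K=\sqrt{k\kappa/\varepsilon}$. Suppose that $K\ge C$, $m\ge CK^3$, $d\le cK$ and $N\le cm/K$. Then there are $A\succeq0$, $B\succ0$ and a $\kappa$-factor $R$ for which $f(P)<(1-\varepsilon)\rho^*$ with probability at least $3/4$.

(b) Suppose that $m\ge4(k\kappa)^{3/2}$. Then there is an instance with $A$ of rank one for which, with probability at least $3/4$,

$$f(P)\le C\Big(\frac{d+1}{\sqrt{k\kappa}}+\frac{N\sqrt{k\kappa}}m\Big)\rho^*.$$

For $\kappa=1$, the matrix $R^{-\top}$ is the Cholesky factor of $B$ in both parts, and in (a) the condition number of $B$ is at most $(k/\varepsilon)^2$.

*Proof:* It suffices to prove the probability bounds for random $U$. Averaging then gives a fixed instance.

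(a) Take $s=\lfloor K/3\rfloor$, the matrices (6), and

$$A=B+\varepsilon\big(101s\,aa^\top-I/k\big).$$

By (7), $B\succeq(\varepsilon/k)I$, so $A\succeq0$. Given $a$, a query to $A$ is a query to $B$. Moreover,

$$f(P)=1+\varepsilon\,\frac{101s|Pa|^2-1}{\operatorname{tr}(PB)}.$$

Since $k\kappa/s^2\le36\varepsilon\le18$, Lemma 3 gives

$$\rho^*\ge1+\varepsilon\,\frac{101s-\theta}{2s+18\theta}\ge1+5\varepsilon.$$

For small $c$ and large $C$, the hypotheses give $101s\omega\le1$. On the event (9), we then have $f(P)\le1+\varepsilon<(1-\varepsilon)(1+5\varepsilon)$. For $\kappa=1$, the condition number of $B$ is at most $(3s)^4\le(k/\varepsilon)^2$.

(b) Take $s=\lfloor\sqrt{k\kappa}\rfloor$ and $A=aa^\top$. Lemma 3 gives $\rho^*\ge1/(2s+4\theta)\ge1/(6s)$. By (7), $\operatorname{tr}(PB)\ge1/9$. So (9) gives $f(P)\le10\omega\le60s\omega\rho^*$. ■

In part (b) with $\kappa=1$, the quotient trace is maximized *exactly* with three queries. One product with $A$ reveals the direction of $a$, and every subspace containing $B^{-1}a=RR^\top a$ is optimal.

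## IV. A MATCHING ALGORITHM

The algorithm rests on two observations. First, if $\beta$ is about the mean of the $k$ smallest eigenvalues of $B$, a correction of rank $k$ turns a factor of $B$ into a factor of $B+\beta I$. Second, only $O(k2^{-i})$ eigenvalues of $A/\rho^*-B$ can exceed $2^i\beta$. Large shifts take many rounds, but they are needed for few vectors.

By Lemma 1, we may assume that $R$ is a $2$-factor. Each product with $R$ or $R^\top$ then stands for $O(\sqrt\kappa)$ successive queries. We restore this factor in Theorem 2.

*Lemma 6:* With $\widetilde O(k)$ queries in $\widetilde O(1)$ rounds one can find $P_0\in Gr(k,m)$ and an implicitly stored matrix $G$ as follows. Put $\beta=\operatorname{tr}(P_0B)/k$, $M=B+\beta I$ and $c_0=1/6000$. Then

$$\operatorname{tr}(PM)\le7\operatorname{tr}(PB)\ \text{ for all }P\in Gr(k,m),\qquad c_0I\preceq G^\top MG\preceq I.\tag{14}$$

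A product with $G$ or $G^\top$ takes one query and $O(mk)$ operations.

*Proof:* Let $b_1\le b_2\le\cdots$ be the eigenvalues of $B$. Put $E=RR^\top$ and $\tau_j=\lambda_j(E)$. Then $E^{-1}/2\preceq B\preceq E^{-1}$, so $1/(2\tau_j)\le b_j\le1/\tau_j$. Let $P_0$ project onto the range of $E^q\Omega$, where $\Omega$ has $k$ columns and $q$ is the least integer with $2^{2q-1}\ge\Gamma^2$.

Let $y=E^q\Omega c$, with $c$ supported on its first $j$ coordinates. By (4), $|y|\ge\tau_j^q\|\Omega\||c|/\Gamma$. Splitting the spectrum of $E$ at $\tau_j/2$ gives

$$B[y]\le E^{-1}[y]\le\frac2{\tau_j}|y|^2+\Big(\frac{\tau_j}2\Big)^{2q-1}\|\Omega\|^2|c|^2\le\frac3{\tau_j}|y|^2\le6b_j|y|^2.$$

By the min–max principle, $k\beta\le6(b_1+\dots+b_k)$. This proves the first part of (14), and also $\beta\le6b_k$.

If $P_0y=0$, then $\Omega^\top E^qy=0$. In the eigenbasis of $E$, (4) gives $\sum_{i\le k}\tau_i^{2q}y_i^2\le\Gamma^2\tau_k^{2q}|y|^2$. Splitting the spectrum at $2\tau_k$ yields $E[y]\le3\tau_k|y|^2$. Since $E[y]E^{-1}[y]\ge|y|^4$, we get $B[y]\ge b_k|y|^2/6$. Hence $M\preceq37B$ on $\ker P_0$.

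Let the columns of $W$ be an orthonormal basis of the range of $R^\top P_0$. Put $\widehat M=R^\top MR\succeq I/2$. Split any $y$ as $u+v$, with $u$ in the range of $W$ and $v$ orthogonal to it. Then $Rv\in\ker P_0$, so $\widehat M[v]\le37|v|^2$. Using $|v|^2\le2\widehat M[y]$ and $\widehat M[u]\le2\widehat M[y]+2\widehat M[v]$, we obtain

$$\tfrac1{152}\big(\widehat M[u]+|v|^2\big)\le\widehat M[y]\le38\big(\widehat M[u]+|v|^2\big).$$

Therefore the following matrix satisfies (14):

$$G=38^{-1/2}R\big(W(W^\top\widehat MW)^{-1/2}W^\top+I-WW^\top\big).\qquad■$$

Any subspace of dimension $r\le k$ can be *padded* to dimension $k$ by adding $k-r$ orthonormal vectors that are orthogonal to it and lie in the range of $P_0$. These add at most $k\beta$ to the trace of $B$.

Let $\nu=\lceil\log_2k\rceil+1$, so that $2^\nu<4k$. Put $M_0=M$, $G_0=G$ and $r_0=k$. For $1\le i\le\nu$, put

$$t_i=2^{i+1}\beta,\qquad r_i=\lceil k/2^{i-1}\rceil,\qquad M_i=M+t_iI.$$

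We have $M\preceq M_i\preceq(1+2^{i+1})M$. Lemma 1, applied to a multiple of $G$, gives $G_i$ with $c_0I\preceq G_i^\top M_iG_i\preceq I$. A product with $G_i$ or $G_i^\top$ takes $O(2^{i/2})$ successive queries.

Set $\delta=\varepsilon/56$. For symmetric $Y\succeq-M_i$, let $\mathrm{Filter}_i(Y)$ be the subspace $V$ of Lemma 2 for $H=G_i^\top YG_i$, $r=r_i$ and $\alpha=c_0\delta$. Call $G_iV$ a *witness* if it has dimension $r_i$ and $Y\succeq0$ on it. One further block product checks this. Lemma 2 and Sylvester's law of inertia give two properties.

(F1) If $Y\succeq\delta M_i$ on some subspace of dimension $r_i$, then $G_iV$ is a witness.

(F2) If $\lambda_{r_i}(Y)\le0$, then $Y\preceq\delta M_i$ on $G_i(V^\perp)$.

---

**Algorithm 1:** Search at a level $\eta>0$

Put $\Psi=A/\eta-B$ and $\Phi=\Psi+2\delta M$.

*Step 1:* Call a number $t\le0$ accepted if $\mathrm{Filter}_0(\Phi+\delta M-tI)$ gives a witness, and rejected otherwise. The number $-k\beta$ counts as accepted, with the range of $P_0$ as its witness. If $0$ is accepted, return the projector onto its witness. Otherwise bisect to find an accepted $t_-$, with witness $\mathcal Z$, and a rejected $t_0\in(t_-,t_-+\delta\beta]$. Set $V_0=\mathrm{Filter}_0(\Phi-t_0I)$.

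*Step 2:* For $i=1,\dots,\nu$, run $\mathrm{Filter}_i(\Phi+\delta M-\frac14t_iI)$. If it gives a witness, pad it and return the projector. Otherwise set $V_i=\mathrm{Filter}_i(\Phi-\frac12t_iI)$.

*Step 3:* For $0\le i<\nu$, let $\Pi$ be the orthogonal projector onto $V_i^\perp$. Let $H_\lambda=G_i^\top(\lambda I-\Psi)G_i$, and let $C_\lambda$ be its compression to $V_i^\perp$. Divide $[t_i,t_{i+1}]$ into $O(\log(k/\delta))$ intervals $[\mu,\mu']$ with

$$\mu'-\mu\le\tfrac14(\mu-t_i+\delta\beta).$$

Let $h$ satisfy (3) on $[c_0\delta,4]$ with $\zeta=1/4$. Let $n$ be the least integer with $16^n\ge125k^3/(c_0\delta)^2$. For each interval, compute

$$y(\lambda,v)=\big(I-h(C_\mu)\Pi H_\lambda\big)^nv\tag{15}$$

for $n+1$ distinct values $\lambda\in[\mu,\mu']$ and all $v$ in a basis of $V_i$.

*Step 4:* Let $\mathcal S$ be spanned by $\mathcal Z$ and all the vectors $G_iy(\lambda,v)$ from Step 3. Return the projector onto $k$ leading Ritz vectors of $\Psi+4\delta M$ on $\mathcal S$.

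---

*Lemma 7:* If $\eta\le\rho^*$, then Algorithm 1 returns $P$ with $f(P)\ge(1-\varepsilon/2)\eta$.

*Proof:* By (14) and $28\delta=\varepsilon/2$, it suffices to show that

$$\operatorname{tr}\big(P(\Psi+4\delta M)\big)\ge0.\tag{16}$$

Since $\Psi\succeq-B$, every matrix passed to $\mathrm{Filter}_i$ is at least $-M_i$, as required. A return in Step 1 satisfies (16) directly. For a return in Step 2, the witness contributes at least $r_it_i/4\ge k\beta$ to the trace, and the padding contributes at least $-k\beta$. So assume that Step 4 is reached.

By (F1), the rejection of $t_0$ implies $\lambda_k(\Phi)<t_0$. For $i\ge1$ we have $\delta M+\frac14t_iI\succeq\delta M_i$, so (F1) also implies $\lambda_{r_i}(\Phi)<t_i/2$. Thus (F2) applies to every $V_i$. As $\delta\le1/4$, it gives

$$t_iI-\Psi\succeq\delta M_i\quad\text{on }G_i(V_i^\perp),\qquad0\le i\le\nu.\tag{17}$$

Since $r_\nu=1$, we also have $\lambda_1(\Psi)<t_\nu/2<4k\beta$.

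We claim that, for $j\le k$, the $j$-th Ritz value of $\Psi+4\delta M$ on $\mathcal S$ is at least $\lambda:=\lambda_j(\Psi)$. This implies (16). Indeed, $\eta\le\rho^*$ and Ky Fan's principle give $\sum_{j\le k}\lambda_j(\Psi)\ge0$.

On the $k$-dimensional space $\mathcal Z$ we have $\Psi+4\delta M\succeq(t_-+\delta\beta)I\succeq t_0I$. This proves the claim when $\lambda<t_0$.

Otherwise $\lambda$ lies in an interval $[\mu,\mu']\subset[t_i,t_{i+1}]$ of Step 3. The bounds $-k\beta<\lambda\le t_{i+1}$ and $-B\preceq\Psi\preceq4k\beta I$ give

$$-5kM_i\preceq\lambda I-\Psi\preceq4M_i,$$

and the same holds for $\mu$. By (17), $\mu I-\Psi\succeq(\mu-t_i+\delta\beta)I$ on $G_i(V_i^\perp)$. Consequently

$$\|H_\lambda\|\le5k,\qquad c_0\delta I\preceq C_\mu\preceq4I,\qquad C_\mu\preceq C_\lambda\preceq\tfrac54C_\mu.\tag{18}$$

For $v\in V_i$, let $y^*$ minimize the form $H_\lambda$ on $v+V_i^\perp$. It exists because $C_\lambda\succ0$, and it satisfies $\Pi H_\lambda y^*=0$. Each factor in (15) multiplies the difference from $y^*$ by $I-h(C_\mu)C_\lambda$. By (18), $h(C_\mu)C_\lambda$ has its spectrum in $[3/4,5/4]$. It is self-adjoint for the inner product defined by $C_\lambda$. Hence $y=y(\lambda,v)$ satisfies

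$$C_\lambda[y-y^*]\le16^{-n}C_\lambda^{-1}[\Pi H_\lambda v]\le16^{-n}\frac{25k^2}{c_0\delta}|v|^2\le\frac{c_0\delta}{5k}|v|^2\le\delta M[G_iy].\tag{19}$$

The last step uses $|v|\le|y|$, and $M_i\preceq5kM$ for $i<\nu$.

Let $\mathcal U$ be the image under $G_i^{-1}$ of the span of $j$ leading eigenvectors of $\Psi$. Then $H_\lambda\preceq0$ on $\mathcal U$. Since $H_\lambda\succ0$ on $V_i^\perp$, the orthogonal projection of $\mathcal U$ into $V_i$ is injective. If $v$ is the projection of $u\in\mathcal U$, then $H_\lambda[y^*]\le H_\lambda[u]\le0$. So (19) gives

$$H_\lambda[y]=H_\lambda[y^*]+C_\lambda[y-y^*]\le\delta M[G_iy].$$

The linear map $v\mapsto y(\lambda,v)$ is injective, because $y-v\perp V_i$. As $u$ runs through $\mathcal U$, the vectors $G_iy$ therefore form a $j$-dimensional space on which $\Psi+\delta M\succeq\lambda I$.

Finally, (15) is a polynomial of degree at most $n$ in $\lambda$. Its value at the unknown eigenvalue is a linear combination of its values at the $n+1$ nodes of Step 3. So this $j$-dimensional space lies in $\mathcal S$, and the min–max principle proves the claim. ■

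It remains to search for the level. We use bisection, as in [2].

---

**Algorithm 2:** Maximization of the trace quotient

*Step 1:* Compute $P_0$ and $G$ by Lemma 6.

*Step 2:* Draw a Gaussian vector $z$, and pad $\operatorname{span}\{Gz\}$ to obtain $P$. Set $l=f(P)$ and $u=7(k+1)\Gamma^2l/c_0$.

*Step 3:* If $l\ge(1-\varepsilon/2)u$, return $P$.

*Step 4:* Run Algorithm 1 at $\eta=\sqrt{lu}$, and call its output $P'$. If $f(P')\ge(1-\varepsilon/2)\eta$, set $P\leftarrow P'$ and $l\leftarrow\eta$. Otherwise set $u\leftarrow\eta$. Go to Step 3.

---

*Theorem 2:* Let $A\succeq0$ and $B\succ0$, and let a $\kappa$-factor of $B$ be given. With probability at least $1-1/m$, Algorithm 2 returns $P\in Gr(k,m)$ with $f(P)\ge(1-\varepsilon)\rho^*$. It uses

$$\widetilde O\big(k\sqrt{\kappa/\varepsilon}\big)\ \text{ queries in }\ \widetilde O\big(\sqrt{k\kappa/\varepsilon}\big)\ \text{ rounds}.$$

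If it may also query $\kappa$-factors of $B+\sigma I$ for $\lceil\log_2k\rceil+1$ positive shifts $\sigma$ of its choice, then $\widetilde O(\sqrt{\kappa/\varepsilon})$ rounds suffice.

*Proof:* Let $\mu=\lambda_1(G^\top AG)$. By (14), $A\preceq(\mu/c_0)M$, and so $\rho^*\le7\mu/c_0$. By (4), the unit vector $x=Gz/|Gz|$ has $A[x]\ge\mu M[x]/\Gamma^2$. After padding, $\operatorname{tr}(PB)\le M[x]+k\beta\le(k+1)M[x]$. Thus $l\ge\mu/((k+1)\Gamma^2)$, and $\rho^*\le u$ after Step 2.

By Lemma 7, Step 4 preserves the inequalities $\rho^*\le u$ and $f(P)\ge(1-\varepsilon/2)l$. On return, $f(P)\ge(1-\varepsilon/2)^2\rho^*\ge(1-\varepsilon)\rho^*$. Each pass halves $\log(u/l)$, so there are $\widetilde O(1)$ passes.

In Algorithm 1, the filters and the polynomial $h$ have degree $\widetilde O(\varepsilon^{-1/2})$. The numbers of bisection steps, intervals and nodes, and the exponent $n$, are $\widetilde O(1)$. Index $i$ therefore takes $\widetilde O(\varepsilon^{-1/2})$ successive products of $A,B,G_i,G_i^\top$ with blocks of $\widetilde O(r_i)$ vectors, where $r_i=O(k2^{-i})$. Each product with $G_i$ or $G_i^\top$ takes $O(\sqrt{2^i\kappa})$ successive original queries. The totals are

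$$\sum_{i=0}^\nu\widetilde O\big(k2^{-i/2}\sqrt{\kappa/\varepsilon}\big)\ \text{ queries},\qquad\sum_{i=0}^\nu\widetilde O\big(2^{i/2}\sqrt{\kappa/\varepsilon}\big)\ \text{ rounds}.$$

These give the stated bounds, since $2^\nu<4k$. They also cover Lemma 6 and the Ritz step, as $\dim\mathcal S=\widetilde O(k)$.

If $\kappa$-factors of $M_1,\dots,M_\nu$ are available, Lemma 1 provides each $G_i$ at cost $O(\sqrt\kappa)$. The factors $2^{i/2}$ then disappear from the count of rounds. ■

## V. CONSEQUENCES AND LIMITS

*Corollary 1:* Let $K=\sqrt{k\kappa/\varepsilon}$ exceed a suitable absolute constant, and let $m\ge K^4$. Consider algorithms that make at most $cm/K$ queries, with $c$ from Theorem 1, and reach relative accuracy $\varepsilon$ with probability at least $1/2$ on every instance. For the trace quotient, the least possible number of rounds lies between $cK$ and $\widetilde O(K)$. For the quotient trace it is $\widetilde O(K/\sqrt k)$.

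*Proof:* We have $Kk\sqrt{\kappa/\varepsilon}\le K^3\le m^{3/4}$ and $1/\varepsilon\le m$. So the algorithms of Proposition 1 and Theorem 2 respect the budget once $K$ is large enough. The lower bound is Theorem 1(a). ■

For example, let $\kappa=1$, $\varepsilon=1/2$ and $k=\lfloor m^{1/3}\rfloor$. The quotient trace takes $O(\log m)$ rounds of $k$ queries. The trace quotient takes $\Omega(m^{1/6})$ rounds, unless $\Omega(m^{5/6})$ queries are made.

The total number of queries shows no such gap. Already for $B=I$, where the two problems coincide, $\Omega(k\varepsilon^{-1/2}\log m)$ queries are needed when $\varepsilon$ is small and $m$ exceeds a polynomial in $k/\varepsilon$. This follows from [11] after a shift that makes the matrices there semidefinite. For bounded $\kappa$, Algorithm 2 is thus optimal in both measures at once, up to logarithms.

For the denominators that occur in graph embedding, the preconditioner can be computed in nearly linear time.

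*Corollary 2:* Let $B\succ0$ be a graph Laplacian with nonnegative edge weights plus a nonnegative diagonal matrix. Suppose that a product with $A\succeq0$ takes $T_A$ operations. With probability $1-O(1/m)$, one can find $P$ with $f(P)\ge(1-\varepsilon)\rho^*$ using an expected number

$$\widetilde O\Big(\frac{k\,(T_A+\operatorname{nnz}B)+mk^2}{\sqrt\varepsilon}\Big)$$

of real arithmetic operations, and $\widetilde O(1)$ symmetric eigendecompositions of order $\widetilde O(k)$. The bound does not depend on the edge weights.

*Proof:* The matrix $B$ is a principal submatrix of the Laplacian $\mathcal L$ of a connected graph with one more vertex. In expected time $\widetilde O(\operatorname{nnz}B)$, the algorithm of [18, Theorem 1.1] finds a sparse, permuted Cholesky factor $Z\in\mathbb R^{(m+1)\times m}$. With probability $1-O(1/m)$ it satisfies $\frac12\mathcal L\preceq ZZ^\top\preceq\frac32\mathcal L$.

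Delete the row of the extra vertex to obtain $Z_0$. Then $Z_0^{-\top}/\sqrt2$ is a $3$-factor of $B$. To apply $Z_0^{-\top}$, solve with $Z^\top$ by back substitution, and subtract the constant vector that makes the extra coordinate zero. The transpose has the same cost. Now use Theorem 2. Algorithm 2 spends $O(mk)$ operations per query, and $\widetilde O(mk^2)$ in total on orthonormalizations and compressions. ■

The lower bound concerns the query model of Section II. It does not cover methods that solve systems with $A-\eta B-\lambda I$ directly, such as the Rayleigh quotient realization of ITR in [1]. The separation is also specific to preconditioned methods. If $R$ is a multiple of the identity, then suitable multiples of the identity are $\kappa$-factors of all positive shifts of $B$, and the last part of Theorem 2 applies.

We have not optimized constants or logarithmic factors, and we make no claim about floating-point stability or practical running times.
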